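# Asymptotically Exact Least Upper Bounds on Hidden Neurons for Zero-Error Mapping of Finite-Precision Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Kacur states that $N$ finite-precision samples can be mapped to arbitrary targets in $\mathbb R^M$ by one hidden layer of $N-1$ neurons. Here it is shown that finite precision permits a sublinear bound, and the leading constant of the best bound is determined. If each input coordinate lies on a fixed grid of $q$ values, then $(1+o(1))MN/\log_qN$ ReLU or sigmoidal neurons give zero error on every set of $N$ samples in every dimension. For fixed $M$, this many are also necessary in the worst case. For tanh, the logistic function, softplus and GELU, the least upper bound is $(1+o(1))MN/(M+\log_qN)$ whenever $\log_qN\to\infty$, uniformly in the precision and in both dimensions. No general position of the samples is assumed.

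**Keywords:** least upper bound; exact mapping; single hidden layer; finite precision; affine independence

## 1. Introduction

A basic question about a single hidden layer feed forward network (SLFN) is how many neurons it needs to reproduce a finite table of real values. Two kinds of answers are known. Bounds of the first kind hold for all inputs and are proportional to the number $N$ of samples. Bounds of the second kind are smaller by a factor proportional to the input dimension $D$, but they require inputs in general position. Digital data often violate this requirement. In fact, more than $qD$ samples whose coordinates take $q$ values are never in general position.

In [1], the digital representation was made part of the problem. The samples were placed on a finite grid, and an SLFN with $N-1$ hidden neurons was constructed from parallel hyperplanes that cut off one sample at a time. This number was presented as the least upper bound.

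This article keeps that setting: arbitrary samples on a grid, arbitrary real targets, one hidden layer and zero error. For the usual continuous activation functions, $N-1$ is replaced by a bound of smaller order that matches the parameter count, including its constant. The main step finds parallel hyperplanes that each carry almost $\log_qN$ nearly independent samples. One neuron per hyperplane is then enough.

## 2. Related Work

### 2.1. Bounds for Arbitrary Samples

The bound $N-1$ was obtained for threshold neurons in [2], and with shared weights for two broad classes of activation functions in [1]. For continuous non-polynomial functions it follows from the density theorem in [3]. In [4], it was shown that about $N/2$ sigmoidal neurons suffice for one output. All these bounds are linear in $N$.

### 2.2. Bounds for Special Samples or More Hidden Layers

For samples in general position, about $N/D$ threshold neurons realize binary targets [5], and $4\lceil N/D\rceil$ ReLU neurons realize real targets [6]. In [7], about $2N/D$ neurons were shown to suffice for generic samples and locally analytic non-polynomial activation functions. Several outputs were considered in [8].

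For the complete binary cube, where $N=2^D$, it was shown in [9] that $O(2^D\log D/D)$ softplus neurons approximate every function arbitrarily well. This is the closest earlier result, but it concerns only one sample set in each dimension. With more hidden layers, $O(\sqrt N)$ neurons suffice for one output [10]. No published SLFN bound known to the author is $o(N)$ for real targets on all $N$-point subsets of a grid.

### 2.3. Sources of the Methods

Lemma 2 extends the four-neuron block of [6] to many hyperplanes, and it uses the transition region of a sigmoid as in [4]. Perturbing a network whose output vanishes is also the idea behind the width doubling in [6–8].

Spans of random vertices of the complete cube were studied in [11]. Lemma 3 treats arbitrary subsets of a grid. It combines a Halász-type use of Hölder's inequality, as in [12], with an induction over coordinates, as in [13]. Improved Hausdorff–Young inequalities of the kind needed there appear in [14,15]. Lemma A2 adapts the stationarity argument for secant varieties from [16,17].

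## 3. Construction Method and the Least Upper Bound on a Finite Grid

After scaling, a grid with spacing $\Delta$ in a cuboid with longest side $L_{\max}$ is contained in $\{0,\dots,q-1\}^D$, where $q=\lfloor L_{\max}/\Delta\rfloor+1$. An SLFN with $m$ hidden neurons computes

$$f(x)=b+\sum_{j=1}^m c_j\,\sigma(w_j\cdot x+b_j),\qquad b,c_j\in\mathbb R^M .$$

For $q\ge2$ and $2\le N\le q^D$, let $W=W_\sigma(N,q,D,M)$ be the least $m$ such that every map from every $N$-point subset of $\{0,\dots,q-1\}^D$ to $\mathbb R^M$ is represented exactly by such a network.

An activation function is called *admissible* if it is locally Lipschitz and satisfies one of the following conditions:

- **(R)** $\sigma(t)-\max(t,0)=o(|t|)$ as $|t|\to\infty$. Examples are ReLU, softplus and GELU.
- **(S)** $\sigma$ has distinct finite limits at $\pm\infty$ and is strictly monotone on some open interval. Examples are tanh, the logistic function, arctan and hard tanh.

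It has an *exponential tail* if $e^t$ is a locally uniform limit of functions $\alpha\sigma(\beta t+\gamma)+\delta$. This holds for tanh, the logistic function, softplus and GELU.

**Theorem 1.** *Let $\sigma$ be admissible and put $k=\log_qN$.*

*(a) For all values of the parameters,*
$$W\ge\frac{M(N-1)}{M+\lceil k\rceil+1}.$$

*(b) For fixed $q$ and $N\to\infty$, the bound $W\le(1+o(1))MN/k$ holds uniformly in $D$ and $M$. Hence, if $M$ is fixed or more generally $M=o(k)$, then*
$$W=(1+o(1))\,\frac{MN}{\log_qN}.$$

*(c) If $\sigma$ has an exponential tail, then, as $k\to\infty$,*
$$W=\Big(1+O\Big(\frac{\log k}{k}\Big)\Big)\frac{MN}{M+\log_qN},$$
*uniformly in $q$, $D$ and $M$.*

Part (a) is the usual parameter count and is proved in Section 3.1. Part (b) is proved in Sections 3.2–3.5, and part (c) in Section 3.6.

### 3.1. Preliminaries and the Lower Bound

Choose $N$ grid points that vanish outside the first $\lceil k\rceil$ coordinates. The $MN$ outputs on these points are a locally Lipschitz function of $m(\lceil k\rceil+1+M)+M$ parameters. If this number is less than $MN$, the image has measure zero. This proves (a).

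The *rank* of a nonempty finite set is its affine dimension plus one, and the empty set has rank zero. An affine subspace of dimension $r$ projects injectively onto some $r$ coordinates. Therefore, a subset $X$ of the grid has rank at least $1+\log_q|X|$, and it can be moved to the grid of dimension $\operatorname{rank}X-1$ without changing the mapping problem.

For $G\subseteq X$, let $\operatorname{cost}^M_X(G)$ be the least $m$ with the following property. For every compact set of maps $y:X\to\mathbb R^M$ vanishing outside $G$, and every $\eta>0$, there are networks $f_y$ with $m$ hidden neurons such that $|f_y-y|\le\eta$ on $X$ and the parameters of $f_y$ depend continuously on $y$.

Write $\operatorname{cost}^M(X)=\operatorname{cost}^M_X(X)$, and omit the superscript when $M=1$. Treating the outputs separately gives $\operatorname{cost}^M_X(G)\le M\operatorname{cost}_X(G)$.

**Lemma 1.** *Every map $X\to\mathbb R^M$ is represented exactly with $\operatorname{cost}^M(X)$ hidden neurons. For disjoint $G,G'\subseteq X$,*

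$$\operatorname{cost}^M_X(G\cup G')\le\operatorname{cost}^M_X(G)+\operatorname{cost}^M_{X\setminus G}(G').\tag{1}$$

**Proof.** Given a target $y_0$, apply the definition with $\eta=1$ to the closed unit ball around $y_0$ in the maximum norm over $X$. The continuous map $y\mapsto y_0+y-f_y|_X$ sends this ball to itself. At a fixed point, which exists by Brouwer's theorem, $f_y|_X=y_0$.

For (1), first approximate $y$ on $X\setminus G$ by a network $f'$. The map equal to $y-f'$ on $G$ and to zero elsewhere depends continuously on $y$, so it ranges over a compact set. Approximate it on $X$ by a second network and add the two networks. □

An application of (1) is referred to as *removing* $G$.

### 3.2. Blocks of Hidden Neurons

Under (R), $\sigma(Kt)/K\to t_+=\max(t,0)$ locally uniformly as $K\to\infty$, so upper bounds on costs for ReLU also hold for $\sigma$. Under (S), the output layer can normalize the limits. Thus, until the end of Section 3.5, $\sigma$ is either ReLU or of type (S) with limits $0$ at $-\infty$ and $1$ at $+\infty$. All large constants below are chosen uniformly over the compact set of targets.

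**Lemma 2.** *(i) If $Z$ is the intersection of $X$ with an affine subspace, then $\operatorname{cost}_X(Z)\le\operatorname{cost}(Z)+3$.*

*(ii) Let $t$ be an affine function, and let $t_1<\dots<t_n$ be consecutive values of $t$ on $X$. If each level $Y_i=\{x\in X:t(x)=t_i\}$ is affinely independent, then*
$$\operatorname{cost}_X(Y_1\cup\dots\cup Y_n)\le n+3.$$

**Proof.** (i) Choose an affine function $h$ whose zero set in $X$ is $Z$, and choose $\tau>0$ below all positive values of $h$ on $X$. With one extra neuron replacing the output bias, a network on $Z$ has the form $\sum_jc_j\sigma(h_j)$ with affine $h_j$.

Replace $h_j$ by $h_j+Kh$. The output is unchanged on $Z$, and it tends to zero where $h<0$ as $K\to\infty$. Where $h>0$, a sigmoidal output tends to $\sum_jc_j$, which is cancelled by $-(\sum_jc_j)\sigma(K(h-\tau))$. A ReLU output there equals an affine function $A$ for large $K$. It is cancelled by
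$$(K'(h-\tau))_+-(K'(h-\tau)+A)_+\tag{2}$$
for sufficiently large $K'$.

(ii) Choose $\tau_0<\tau_1<t_1<\tau_2<\dots<\tau_n<t_n<\tau_{n+1}$ so that $[\tau_0,\tau_{n+1}]$ contains no other value of $t$ on $X$.

For ReLU, define a continuous piecewise linear function $\psi$ with knots $\tau_0,\dots,\tau_n$ as follows. It is zero up to $\tau_0$, has slope one up to $\tau_1$, and vanishes at every $t_i$. Its nonzero slopes alternate in sign, so $\psi(t)=\sum_{i=0}^nc_i(t-\tau_i)_+$ with all $c_i\ne0$.

By affine independence, there are affine functions $u_i$, depending linearly on $y$, with $u_i=y$ on $Y_i$. Put $u_{-1}=u_0=0$ and consider
$$\sum_{i=0}^nc_i\Big(K(t-\tau_i)+\frac{u_i-u_{i-1}}{c_i}\Big)_+ .$$
For large $K$, this equals $K\psi(t_i)+u_i=y$ on $Y_i$. It vanishes on the samples with $t<\tau_0$. On those with $t>\tau_{n+1}$ it is affine, and two neurons cancel it as in (2).

For a sigmoid, choose a value $\gamma\notin\{0,1\}$ taken inside an interval of strict monotonicity. Starting with a large $S_0$, put
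$$c_i=-S_{i-1}/\gamma,\qquad S_i=S_{i-1}+c_i=(1-1/\gamma)S_{i-1}.$$
All $|c_i|$ are large. The local inverse of $\sigma$ therefore gives affine functions $u_i$, continuous in $y$, with $c_i(\sigma(u_i)-\gamma)=y$ on $Y_i$. As $K\to\infty$,
$$S_0\sigma(K(t-\tau_0))+\sum_{i=1}^nc_i\sigma(K(t-t_i)+u_i)-S_n\sigma(K(t-\tau_{n+1}))$$
tends to $S_{i-1}+c_i\sigma(u_i)=y$ on $Y_i$, and to zero on the other samples. □

An *elementary flat* of $X$ is an affinely independent subset whose affine hull contains no other point of $X$. By (ii) with $n=1$, removing an elementary flat costs at most four neurons. This includes removing a single sample.

The following consequence of Hansen's theorem [18], due to Bonnice and Edelstein [19], will be used (see also [20], Corollary 1.1): *every finite set of rank $\rho$ in a real affine space has an elementary flat with at least $\rho/2$ points.*

### 3.3. Counting Affinely Dependent Samples

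In Sections 3.3–3.5, $q$, $\varepsilon\in(0,1/8)$ and an integer $n\ge1$ are fixed. Implied constants depend only on them, and $N=|X|$ is sufficiently large. In Sections 3.3 and 3.4 it is also assumed that $D<8k$.

Put $L=\lceil k^{2/3}\rceil$ and $\nu(S)=|S|-\operatorname{rank}S$. A set $S\subseteq X$ is *crowded* if
$$0<|S|\le(1-\varepsilon)k\quad\text{and}\quad\nu(S)\ge|S|/L .$$
A *core* is an inclusion-minimal crowded set. It has at least three points.

**Lemma 3.** *There are at most $N^\rho k^{-10j}$ cores with $j$ points and rank $\rho$.*

**Proof.** *Step 1: the relations of a core.* Order a core $S$ as $x_1,\dots,x_j$. Let $\mathcal K_d$ be the space of $a\in\mathbb Q^j$ such that $\sum a_i=0$ and the first $d$ coordinates of $\sum a_ix_i$ vanish. These spaces decrease with $d$, and $\dim\mathcal K_D=\nu(S)=j-\rho$. The set $T=\{d:\mathcal K_d\ne\mathcal K_{d-1}\}$ has $\rho-1$ elements.

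Call a set $A$ of indices *free* if the projection $\mathcal K_D\to\mathbb Q^A$ is onto. For any nonempty $A$, the kernel of this projection consists of the relations among the other points. By minimality, its dimension is at most $(j-|A|)/L$. The projection thus has rank at least $|A|/L$. In particular, singletons are free.

The Rado–Horn theorem [21] states that a finite family of vectors splits into $L$ linearly independent families if each subfamily $A$ spans dimension at least $|A|/L$. Apply it to the coordinate functionals on $\mathcal K_D$, or use singletons if $j\le L$. The indices then split into $\lambda=\min(j,L)$ free classes, some possibly empty.

*Step 2: induction over coordinates.* Fix the partition and $T$, for which there are at most $(LD)^j$ choices. Apply Lemma A1 (Appendix A) with $\kappa=3/\varepsilon$, and put $\theta=1-\kappa_\lambda/\lambda$. For a string $\pi$, let $N(\pi)$ be the number of samples beginning with $\pi$.

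It is claimed that the number of ordered cores with this free partition, this $T$, and prescribed prefixes $\pi_1,\dots,\pi_j$ of length $d$ is at most
$$\prod_{i=1}^j\Big(N(\pi_i)^\theta\,q^{(1-\theta)|T\cap(d,D]|}\Big).\tag{3}$$
This is clear for $d=D$. Assume it for $d+1$, and put $f_i(\xi)=N(\pi_i\xi)^\theta$ for $0\le\xi<q$. Then $\|f_i\|_{1/\theta}=N(\pi_i)^\theta$. If $d+1\in T$, the claim follows from Hölder's inequality $\sum_\xi f_i(\xi)\le q^{1-\theta}N(\pi_i)^\theta$.

Suppose that $d+1\notin T$ and that at least one such core exists. The prefixes determine $\mathcal K_d$. Write an integer basis of it as the rows of a matrix with columns $a_1,\dots,a_j\in\mathbb Z^r$. The next coordinates $\xi_i$ must satisfy $\sum\xi_ia_i=0$.

Since $\mathcal K_d\supseteq\mathcal K_D$, the $a_i$ in each class $A$ are linearly independent. Hence $\alpha\mapsto(a_i\cdot\alpha)_{i\in A}$ is a surjective homomorphism of tori and preserves the uniform measure. Fourier inversion and Hölder's inequality over the $\lambda$ classes give
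$$\sum_{\sum\xi_ia_i=0}\ \prod_if_i(\xi_i)=\int_{[0,1]^r}\prod_i\hat f_i(a_i\cdot\alpha)\,d\alpha\le\prod_i\|\hat f_i\|_\lambda\le\prod_iN(\pi_i)^\theta .$$
This proves (3).

*Step 3: evaluation.* By (3) with $d=0$ and $|T|\le j$, the number of cores is at most
$$(LD)^jN^{\rho+\nu}\,(q^j/N)^{\kappa_\lambda j/\lambda},\qquad\nu=j-\rho.\tag{4}$$
Deleting one point of a core shows that $\nu<(j-1)/L+1$.

If $j>L$, then $\kappa_\lambda=3/\varepsilon$, $\nu\le2j/L$ and $q^j/N\le N^{-\varepsilon}$. Thus (4) is at most $(LD)^jN^{\rho-j/L}$.

If $j\le L$, then $\nu=1$ and $\lambda=j$. Thus (4) is at most $(LDq^\kappa)^jN^{\rho-(\kappa_0-1)j/L}$.

Both bounds imply the lemma, because $\kappa_0>1$ is fixed and $N^{1/L}=q^{k/L}$ grows faster than every power of $k$. □

**Lemma 4.** *Every $E\subseteq X$ satisfies $\operatorname{cost}_X(E)\le4|E|/(L-1)+4N/k^4$.*

**Proof.** Let $E'\subseteq X$ have at least $N/k^4$ points. Draw $L-1$ of them independently and uniformly. Suppose that they are distinct but do not form an elementary flat of $X$. Then $X$ has a minimal affinely dependent set of $j\le L$ points, at least $j-1$ of which were drawn. This set is a core of rank $j-1$.

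For a given core, this event has probability at most $j(L/|E'|)^{j-1}\le j(k^5/N)^{j-1}$. By Lemma 3, the total failure probability, including repeated draws, is at most
$$L^2k^4/N+\sum_{j\ge3}jk^{-5j}<1 .$$
Hence elementary flats with $L-1$ points can be removed from $E$ until fewer than $N/k^4$ points remain. These are removed one at a time. □

### 3.4. Parallel Hyperplanes with Nearly Equal Loads

For $w\in\mathbb Z^D$, the *window* starting at an integer $t$ consists of the levels $\{x\in X:w\cdot x=t+i\}$, $0\le i<n$. It is *good* if each of these levels contains no core and has between $(1-4\varepsilon)k$ and $(1-\varepsilon)k$ points.

**Lemma 5.** *Suppose that, for each prime $p<q$, every coset of $p\mathbb Z^D$ contains fewer than $N/k^4$ samples. Then some $w$ has at least $N/k^2$ good windows.*

**Proof.** *Step 1: choice of scale.* Put $B=\lceil k^3\rceil$ and $I=[(1-3\varepsilon)k,(1-2\varepsilon)k]$. For $g\in[0,1)^D$, define
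$$\varphi(s)=\frac BN\,\#\{x\in X:s\le g\cdot x<s+1/B\}.$$
This is a probability density, bounded by $B$ and supported in an interval of length $9qk$. At least half of its mass lies where $\varphi\ge1/(18qk)$.

By rounding a geometric progression, choose a set $\mathcal P$ of $O(\log k)$ multiples of $B$ such that each $v\in[1/(18qk),B]$ satisfies $Nv/P\in I$ for some $P\in\mathcal P$. This set does not depend on $g$, and its elements can be taken to be at least $N/k^3$.

For $P\in\mathcal P$, put $H=P/B$. Call an integer $t$ a *candidate* if $t=\lceil s\rceil$ for some real $s$ with
$$\frac NP\,\varphi(s/P)=\frac1H\,\#\{x\in X:s\le Pg\cdot x<s+H\}\in I .\tag{5}$$
For every $g$, there is a $P$ for which the set $\{N\varphi/P\in I\}$ carries mass at least $1/(2|\mathcal P|)$. On this set $\varphi\le kP/N$. The solutions $s$ of (5) therefore have Lebesgue measure at least $N/(2|\mathcal P|k)$, and there are at least that many candidates for this $P$.

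*Step 2: fluctuations.* Fix any $P\in\mathcal P$ and take $g$ uniformly at random. Then $w=\lfloor Pg\rfloor$ is uniform on $\{0,\dots,P-1\}^D$. Let $\ell_t$ be the number of samples with $w\cdot x=t$. For $1\le h<H$,
$$\mathbb E\sum_t(\ell_t-\ell_{t+h})^2=2\sum_{x,x'\in X}\big(\Pr[w\cdot z=0]-\Pr[w\cdot z=h]\big),\qquad z=x-x'.\tag{6}$$

The pairs with $z=0$ contribute $2N$. By assumption, at most $qN^2/k^4$ pairs have a nonzero $z$ whose entries share a prime factor. At most $NDq$ pairs differ in only one coordinate. For each pair of these two kinds, $\Pr[w\cdot z=0]\le1/P$, so together they contribute $O(N)$.

For every other $z$, there is an integer vector $u$ with $u\cdot z=1$ and $\|u\|_1=O(1)$, because the entries of $z$ come from a fixed finite set. Translation by $hu$ shows that the summand in (6) is at most
$$\sum_i\Pr\big[w_i+hu_i\notin[0,P),\ w\cdot z=0\big]\le h\|u\|_1/P^2 .$$
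The last inequality holds because $z$ has a nonzero entry other than the $i$-th. These pairs contribute $O(N^2H/P^2)=O(N)$. Thus (6) is $O(N)$.

*Step 3: exceptional windows.* Put $A_t=H^{-1}\sum_{h=0}^{H-1}\ell_{t+h}$. Call $t$ *exceptional* in any of the following cases.

1. For some $0\le i<n$, $|\ell_{t+i}-A_t|>\varepsilon k/2$. Since $n\le H$, convexity and Step 2 give $\mathbb E\sum_t(\ell_{t+i}-A_t)^2=O(N)$. The expected number of such $t$ is $O(N/k^2)$.
2. A level of the window at $t$ contains a core. A set of rank $\rho$ lies in a single level with probability at most $P^{1-\rho}$. By Lemma 3, the expected number of such $t$ is at most $nN\sum_{j\ge3}jk^{-7j}=O(N/k^2)$.
3. The sum $\sum_{h=1}^{Dq}(\ell_{t-h}+\ell_{t+H-h})$ exceeds $H$. There are at most $2DqN/H=k^{O(1)}$ such $t$.

Choose $g$ for which the total number of exceptional integers, over all $P\in\mathcal P$, is $O(N\log k/k^2)$. For the $P$ supplied by Step 1, at least $N/k^2$ candidates are not exceptional.

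Let $t$ be one of them. Since $0\le Pg\cdot x-w\cdot x<Dq$, the count in (5) differs from $HA_t$ by at most the sum in case 3. Hence $A_t$ is within $1$ of $I$, and each $\ell_{t+i}$ is within $1+\varepsilon k/2\le\varepsilon k$ of $I$. The window at $t$ is therefore good. □

### 3.5. Assembly of the Network for a Fixed Precision

By Lemma 1, part (b) follows from
$$\operatorname{cost}(X)\le(1+o(1))\,|X|/\log_q|X|,\tag{7}$$
uniformly in $X$ and $D$. This is proved by induction on $q$. It suffices to find, in every large $X$, a nonempty subset $G$ with
$$\operatorname{cost}_X(G)\le\frac{1+4/n}{1-4\varepsilon}\cdot\frac{|G|}{k}.\tag{8}$$
Indeed, such subsets can be removed until fewer than $N^{1-\varepsilon}$ samples remain. During this process, the logarithm to base $q$ of the current size is at least $(1-\varepsilon)k$. The last samples cost four neurons each. As $\varepsilon$ and $n$ are arbitrary, (7) follows.

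*Case 1: $\operatorname{rank}X\ge8k$.* There is an elementary flat with at least $4k$ points, and it satisfies (8). In the remaining cases, a coordinate projection allows the assumption $D<8k$.

*Case 2: for some prime $p<q$, a congruence class $C\subseteq X$ modulo $p$ has at least $N/k^4$ points.* This case does not occur for $q=2$, and it is the only one that uses the induction hypothesis.

Take $s=\lceil6\log_2k\rceil$ independent uniform vectors in $\{0,\dots,p-1\}^D$. A sample outside $C$ has all $s$ scalar products congruent to those of $C$ with probability $p^{-s}\le k^{-6}$. Fix vectors for which there are at most $N/k^6\le|C|/k^2$ such samples.

The integer values of the scalar products divide $X$ into at most $\Omega=(q^2D)^s=N^{o(1)}$ cells. The cells containing at least $|C|/(2\Omega)$ points of $C$ together contain at least half of $C$. One of them, $G$, therefore satisfies
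$$|G\cap C|\ge N^{1-o(1)},\qquad|G\setminus C|\le2|G\cap C|/k^2 .$$
After translation and division by $p$, the set $G\cap C$ lies on a grid with $\lceil q/p\rceil$ values, where $2\le\lceil q/p\rceil<q$. Lemma 2(i) and the induction hypothesis give
$$\operatorname{cost}_X(G)\le3+4|G\setminus C|+\operatorname{cost}(G\cap C)\le(1+o(1))|G|/k .$$

*Case 3: neither case applies.* Lemma 5 gives $J\ge N/(nk^2)$ pairwise disjoint good windows. Let $G$ be their union, so that $|G|\ge Jn(1-4\varepsilon)k$.

None of their levels $Y$ is crowded, so $\nu(Y)<k/L$. Delete $\nu(Y)$ points from each level so that it becomes affinely independent, and let $E$ be the set of deleted points. Remove $E$ by Lemma 4, and then remove each window by Lemma 2(ii). This gives
$$\operatorname{cost}_X(G)\le\frac{4Jnk}{L(L-1)}+\frac{4N}{k^4}+J(n+3)=Jn\Big(1+\frac3n+o(1)\Big).$$
Hence (8) holds, and part (b) is proved. □

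### 3.6. Neurons Shared by the Outputs

Now let $\sigma$ have an exponential tail. All constants in this section are absolute. The lower bound in (c) follows from (a). Since $MN/(M+k)\ge N/(k+1)$, additive errors $O(N/k^2)$ are permitted in the upper bound.

The exponentials $e^{v\cdot x}$ span the functions on any finite set, so the $\sigma$-neurons and the constants do too. Hence $W\le N-1$, which settles the case $M>k^2$.

Assume $M\le k^2$. Remove elementary flats with at least $k^4/2$ points as long as the rank is at least $k^4$. This costs at most $8MN/k^4\le8N/k^2$ neurons for all outputs together. For the remaining set $X'$, it may be assumed that $D\le k^4$. By the definition of an exponential tail, it is enough to bound $\operatorname{cost}^M(X')$ for the activation function $e^t$.

*Step 1: division into levels.* Choose $w$ uniformly in $\{0,\dots,\lceil k^2\rceil-1\}^D$. The levels $Y$ of $w\cdot x$ on $X'$ satisfy $\mathbb E\sum_Y|Y|^2\le N+N^2/k^2$. Fix $w$ for which all $|Y|\le2N/k$. There are at most $R=2qk^6$ nonempty levels. Put
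$$N_0=N/(Rk^2),\qquad k'=\log_qN_0=k-O(\log k).$$

*Step 2: representation on one level.* A map $Y\to\mathbb R^M$ is a scalar function on $Z_Y=\{e_1,\dots,e_M\}\times Y\subset\mathbb R^{M+D}$, where the $e_i$ are the standard basis vectors.

Suppose that $S\subseteq Z_Y$ meets $\mu$ of the layers $\{e_i\}\times Y$, and that its largest layer has $t$ points. Then $|S|\le\mu t$ and $\operatorname{rank}S\ge\mu+\log_qt$. Distinguishing $t\le N_0$ from $t>N_0$ gives
$$\frac{|S|}{\operatorname{rank}S}\le\frac{Mt}{M+\log_qt}\le N_0+\frac{M|Y|}{M+k'} .$$
Also, $\operatorname{rank}Z_Y\le M+D\le N_0$ for large $k$. By Lemma A2 (Appendix B), there are vectors $v_1,v_2,\dots$, common to all levels, such that every function on $Z_Y$ has the form
$$\sum_{j=1}^{r_Y}e^{v_j\cdot z}A_{Y,j}(z),\qquad\text{where}\quad r_Y\le\frac{M|Y|}{M+k'}+2N_0 .\tag{9}$$
The affine functions $A_{Y,j}$ can be chosen to depend linearly on the represented function.

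*Step 3: one block for each $j$.* Call a level *active* for $j$ if $r_Y\ge j$. Let $Y_1,\dots,Y_r$ be the active levels, with values $t_1,\dots,t_r$ of $w\cdot x$. Write
$$\prod_{i=1}^r(u-e^{t_i})=\sum_{s=0}^rc_su^s .$$
All $c_s$ are nonzero because all roots are positive. A Vandermonde system gives affine functions $B_s$, linear in the $A_{Y_i,j}$, with $\sum_sc_se^{st_i}B_s=A_{Y_i,j}$ for every $i$. For $z=(e_\mu,x)$, consider
$$\frac1\delta\sum_{s=0}^rc_s\exp\big(v_j\cdot z+s\,w\cdot x+\delta B_s(z)\big).\tag{10}$$
On an active level the terms of order $1/\delta$ cancel, so (10) tends to the $j$-th term of (9) as $\delta\to0$. Each exponent has the form $\alpha_\mu+w'\cdot x$. Thus each summand is one hidden neuron with $M$ output weights.

*Step 4: assembly.* Construct the blocks in decreasing order of $j$. When $j=r_Y$ is reached, apply (9) to the target on $Y$ minus the outputs of the blocks already constructed. The level $Y$ is active for this and all later blocks, so they approximate this residual. All choices are continuous in the target, and at each stage $\delta$ can be chosen uniformly on a compact set of targets.

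A block uses one neuron more than it has active levels. Therefore,
$$\operatorname{cost}^M(X')\le\sum_Yr_Y+\max_Yr_Y\le\Big(1+\frac2k\Big)\frac{MN}{M+k'}+O(N/k^2).$$
Lemma 1 completes the proof of (c). □

### 3.7. Comments and Extensions

**Remark 1.** *Theorem 1 cannot cover every activation function allowed in [1]. Heaviside neurons produce only finitely many hidden output matrices on $X$. With fewer than $N-1$ neurons, the representable targets lie in finitely many proper subspaces. For this function, $N-1$ is therefore exact.*

**Remark 2.** *For ReLU, all blocks in Lemma 2 are exact, so no fixed point is needed. The division of the samples depends only on the inputs. Once it is known, the weights are obtained by solving linear systems and choosing sufficiently large scale factors.*

**Remark 3.** *Elementary flats alone give the cruder bound $W\le21MN/k$ for all parameters and every admissible $\sigma$. While at least $\sqrt N$ samples remain, their rank is at least $k/2$, so each sample costs at most $16/k$ per output. The rest cost at most $4\sqrt N\le5N/k$ per output.*

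## 4. Results

Table 1 compares Theorem 1 with earlier SLFN bounds for real targets.

**Table 1.** Sufficient numbers of hidden neurons.

| Source | Samples | Activation | Outputs | Hidden neurons |
|---|---|---|---|---|
| [1] | any, on a grid | includes ReLU, tanh | $M$ | $N-1$ |
| [4] | any | sigmoidal | 1 | about $N/2$ |
| [6] | general position | ReLU | 1 | $4\lceil N/D\rceil$ |
| [7] | generic | locally analytic, non-polynomial | 1 | about $2N/D$ |
| [9] (approximation) | complete binary cube | softplus | 1 | $O(N\log\log N/\log N)$ |
| Theorem 1(b) | any, on a grid with fixed $q$ | admissible | $M$ | $(1+o(1))MN/\log_qN$ |
| Theorem 1(c) | any, on a grid with $\log_qN\to\infty$ | admissible, exponential tail | $M$ | $(1+o(1))MN/(M+\log_qN)$ |

For fixed $q$ and $M$, the bound of [1] is reduced by a factor asymptotic to $(\log_qN)/M$. By part (a), no further constant factor can be saved.

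## 5. Discussion

The asymptotic worst case is attained by samples that fill a grid of dimension about $\log_qN$. Other arrangements, however degenerate, cannot increase the leading term.

The gain requires $\log_qN$ to be large, so it matters most for binary and coarsely quantized inputs. If $N\le q$, the samples may be collinear, and part (a) is itself linear in $N$. The construction gives up the single shared weight vector of [1], and it does not bound the size or precision of the weights. No numerical performance is claimed.

For activation functions without an exponential tail, including ReLU, the exact constant is not determined here when $q$ grows or when $M$ is comparable to $\log_qN$. Remark 3, together with the bound $N-1$, still gives the correct order in these ranges.

## 6. Conclusions

For arbitrary finite-precision samples and real targets, the following has been proved:

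- For fixed precision and output dimension, the least upper bound for ReLU and admissible sigmoidal networks is $(1+o(1))MN/\log_qN$, independently of the input dimension.
- For tanh, the logistic function, softplus and GELU, it is $(1+o(1))MN/(M+\log_qN)$ whenever $\log_qN\to\infty$, with no restriction on the number of outputs.

## Appendix A

For $f$ on $\{0,\dots,q-1\}$, put $\hat f(\alpha)=\sum_\xi f(\xi)e^{2\pi i\xi\alpha}$. Norms of $f$ use counting measure, and norms of $\hat f$ use Lebesgue measure on $[0,1]$.

**Lemma A1.** *Fix $q\ge2$ and $\kappa>1$. There are $\kappa_0>1$ and numbers $\kappa_\lambda\in[\kappa_0,\kappa]$, for integers $\lambda\ge3$, with $\kappa_\lambda\le\lambda/2$ and with $\kappa_\lambda=\kappa$ for all large $\lambda$, such that every $f\ge0$ satisfies*
$$\|\hat f\|_\lambda\le\|f\|_p,\qquad1/p=1-\kappa_\lambda/\lambda .$$

**Proof.** First let $\lambda\ge\max(3\kappa,9q^4)$ be large and take $\kappa_\lambda=\kappa$, so that $p\le3/2$. Normalize $\sum f=1$. Put $b=\max f\ge1/q$ and $s=1-b$. The second largest value of $f$ is at least $s/q$.

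Suppose that $s\le\lambda^{-3}$, and put $r=s/b$. Then $|\hat f|=b|1+G|$, where $\int G=0$ and $|G|\le r$. The inequalities
$$|1+G|^\lambda\le e^{\lambda\operatorname{Re}G+\lambda r^2/2},\qquad\int e^{\lambda\operatorname{Re}G}\le\cosh(\lambda r)\le e^{\lambda^2r^2/2}$$
give $\|\hat f\|_\lambda\le be^{\lambda r^2}$. On the other hand,
$$\|f\|_p\ge b\big(1+(r/q)^p\big)^{1/p}\ge b\exp\big((r/q)^{3/2}/3\big).$$
The claim follows from $\lambda\sqrt r\le\sqrt{q/\lambda}\le q^{-3/2}/3$.

Suppose that $s>\lambda^{-3}$. Let $d\ge1$ be the distance between the positions of the two largest values of $f$. Then
$$|\hat f(\alpha)|^2=1-4\sum_{\xi<\xi'}f(\xi)f(\xi')\sin^2(\pi(\xi-\xi')\alpha)\le1-\frac{4s}{q^2}\sin^2(\pi d\alpha).$$
With $u=2\lambda s/q^2$, this gives
$$\|\hat f\|_\lambda^\lambda\le\int_0^1\frac{d\alpha}{1+u\sin^2(\pi d\alpha)}=(1+u)^{-1/2}.$$
Jensen's inequality gives $\|f\|_p^\lambda\ge e^{-\kappa\mathcal H}$, where
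$$\mathcal H=-\sum f\ln f\le\min\{\ln q,\ s\ln(eq/s)\}.$$
It remains to check that $\ln(1+u)\ge2\kappa\mathcal H$.

If $s\le\lambda^{-1/2}$, concavity gives $\ln(1+u)\ge s\sqrt\lambda\,\ln(1+2\sqrt\lambda/q^2)$, while $\mathcal H\le s\ln(eq\lambda^3)$. If $s>\lambda^{-1/2}$, then $\ln(1+u)\ge\ln(1+2\sqrt\lambda/q^2)$, while $\mathcal H\le\ln q$. In both ranges the required inequality holds for all $\lambda\ge\lambda_0(q,\kappa)$.

Take $\lambda_0$ even. Expanding the power shows that replacing a complex $f$ by $|f|$ does not decrease $\|\hat f\|_{\lambda_0}$, so the inequality at $\lambda_0$ holds for complex $f$. For $3\le\lambda<\lambda_0$, write $1/\lambda=(1-t)/2+t/\lambda_0$ with $0<t<1$. Riesz–Thorin interpolation with Parseval's identity gives the inequality with
$$\kappa_\lambda/\lambda=(1-t)/2+t\kappa/\lambda_0 .$$
These finitely many $\kappa_\lambda$ lie in $(1,\kappa]$ and are at most $\lambda/2$. Let $\kappa_0$ be their minimum. □

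## Appendix B

**Lemma A2.** *Let $Z$ be a finite set of rank $\rho$, and let $a=\max|S|/\operatorname{rank}S$ over nonempty $S\subseteq Z$. Let $T(v)\subseteq\mathbb R^Z$ consist of the functions $e^{v\cdot z}A(z)$ with $A$ affine. For some $r\le a+\rho$ and almost all $v_1,\dots,v_r$,*
$$T(v_1)+\dots+T(v_r)=\mathbb R^Z .$$

**Proof.** Let $u_j$ be the largest dimension of a sum of $j$ such spaces. Since minors are analytic, it is attained almost everywhere. For almost all arguments,
$$d_j:=u_j-u_{j-1}=\rho-\dim\big(T(v)\cap U\big),\qquad U=T(v_1)+\dots+T(v_{j-1}).$$
Thus $d_j$ is non-increasing. Since exponentials span $\mathbb R^Z$, the sum of all $d_j$ is $|Z|$.

It suffices to show that $d_j=d_{j+1}>0$ implies $j\le a$. Beyond $a$, the positive $d_j$ then decrease strictly, so at most $a+\rho$ of them are positive in total.

Assume $d_j=d_{j+1}>0$. Let $C$ be the space of functions that belong to $U$ for almost all $v_1,\dots,v_{j-1}$. As $C$ has a finite basis, $C\subseteq U$ almost everywhere. Translating all $v_i$ shows that $C$ is closed under multiplication by exponentials, and hence by all functions on $Z$. Therefore, $C$ consists of the functions vanishing on some $S\subseteq Z$.

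Take a further tuple $v'_1,\dots,v'_{j-1}$ with sum $U'$. For almost all choices, every subfamily of the vectors involved gives a sum of maximal dimension. Since $d_j=d_{j+1}$, adding a $j$-th summand to $U$ does not change its intersection with $T(v)$. Exchanging summands one at a time gives $T(v)\cap U=T(v)\cap U'$. By Fubini's theorem, this intersection is contained in $C$. Hence, almost everywhere,
$$T(v)\cap U=T(v)\cap C .$$
It follows that $d_j=\dim T(v)|_S=\operatorname{rank}S$, so $S$ is nonempty.

Finally, suppose that $f_1+\dots+f_j\in C$ with $f_i\in T(v_i)$. For almost all $v_1,\dots,v_j$, each $f_i$ then lies in the sum of the other $j-1$ spaces, and hence in $C$. The restrictions of the $j$ spaces to $S$ therefore form a direct sum. This gives $j\operatorname{rank}S\le|S|$, and so $j\le a$. □
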